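# How strong can the screening effect be for an isotropic process?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kriging is often carried out with a fixed set of neighbors. Stein (2015) remarked that he knew of no isotropic model in more than one dimension, apart from a pure nugget effect, for which a bounded set of lattice neighbors is asymptotically optimal as the lattice spacing tends to 0. We prove that no nonconstant measurable isotropic covariance function other than a pure nugget has this property. For continuous covariance functions, the upper limit of the relative loss exceeds a positive constant that depends on the design and the neighborhood but not on the model. The same holds for half-lattices and for almost every Poisson design. For a shifted cubic lattice and a continuous covariance function, we also determine when this upper limit decays faster than every power of the radius $R$ of the neighborhood. It does so exactly when it tends to 0 and the spectral tail is regularly varying with the index of a Markov Matérn model. The decay is then exponential, but it is never $O(e^{-\gamma R})$ with $\gamma>2\pi$. No regularity of the spectrum is assumed. An example shows that the upper limit cannot be replaced by a lower limit.

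*Keywords:* Kriging; screening effect; isotropy; Markov random field; Matérn model; Vecchia approximation

## 1. Introduction

Let $Z$ be a weakly stationary random field on $\mathbb R^d$ with mean 0, and let $e(S)$ be the error of the best linear predictor of $Z(0)$ from the values of $Z$ on $S$. Fix an infinite design $X\subset\mathbb R^d\setminus\{0\}$ and a finite neighborhood $N\subset X$, and shrink both by a factor $\epsilon$. The cost of discarding the observations outside the neighborhood is measured by
$$L_\epsilon(N)=1-\frac{Ee(\epsilon X)^2}{Ee(\epsilon N)^2},\qquad L(N)=\limsup_{\epsilon\downarrow0}L_\epsilon(N). \tag{1}$$
Thus $\epsilon N$ asymptotically screens out the other observations if and only if $L(N)=0$. Put $N_R=\{x\in X:|x|\le R\}$ and $L(R)=L(N_R)$.

For the lattice $X=y_0+\mathbb Z^d$ with $y_0\notin\mathbb Z^d$, Stein (2002) proved a screening effect for regularly varying spectral densities when the number of neighbors grows without bound. In our notation, this says that $L(R)\to0$ as $R\to\infty$. Stein (2011) and Porcu et al. (2020) give further positive results. Stein (2015) studies how oscillations in the spectral density can destroy the effect.

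In practice the number of neighbors is usually fixed, and sometimes nothing is lost by fixing it. Two neighbors suffice for the exponential covariance function on $\mathbb R$. For the product of exponentials on a cubic lattice in $\mathbb R^d$, which is not isotropic, $2^d$ neighbors suffice. Stein (2015, Section 1) noted the absence of any isotropic example with $d\ge2$ and $L(N)=0$ other than a pure nugget effect. Theorem 1 below shows that there is none.

The next question is how quickly $L(R)$ can tend to 0. Exponential decay of kriging weights or of conditional correlations is known when the inverse of the covariance operator is an elliptic differential operator (Madych and Nelson, 1990; Schäfer et al., 2021). Such results underlie the theory of Vecchia approximations in Kang et al. (2024). Guinness (2022) studies the sparsity of inverse Matérn covariance matrices on grids. All of these works begin with a specified class of models. Theorem 2 goes in the other direction. It starts from an arbitrary continuous isotropic covariance function and shows that fast screening at a single prediction site forces the spectral tail index of a Markov model. This is a counterpart for discrete data of the classical link between the Markov property in the continuum and spectral densities that are reciprocals of polynomials (Rozanov, 1977).

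From now on, $d\ge2$ and $\operatorname{cov}\{Z(x),Z(y)\}=K(|x-y|)$ with $K$ measurable. By Schoenberg (1938) and Crum (1956), every such $K$ has the form
$$K(r)=\tau^2\,1\{r=0\}+\int_{[0,\infty)}\Omega(ur)\,\mu(du), \tag{2}$$
where $\mu$ is a finite measure and $\Omega(r)$ is the average of $e^{ir\theta_1}$ over unit vectors $\theta$. The function $\Omega$ is even and entire, all its derivatives are bounded by 1 on $\mathbb R$, and $|\Omega(r)|\le Cr^{-1/2}$ for $r>0$. A pure nugget effect is the case $\mu=0$.

The spectral tail is $T(u)=\mu([u,\infty))$. It is regularly varying with index $-\alpha$ if $T(tu)/T(u)\to t^{-\alpha}$ as $u\to\infty$ for each $t>0$. We exclude constant $K$, for which the ratio in (1) is $0/0$. The letter $C$ denotes a constant that may change from line to line.

Section 2 gives three examples, the last of which shows why the problem cannot be settled one spacing at a time. Section 3 states the main results and their consequence for likelihood approximation. Section 4 discusses what remains open, and the Appendix proves the theorems.

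## 2. Three instructive examples

First suppose that $\tau^2>0$ and $\sigma^2=\mu([0,\infty))>0$, and that $N$ has $m$ points. As $\epsilon\downarrow0$, the continuous part of $Z$ acts on $\epsilon N$ like a random constant, so $Ee(\epsilon N)^2\to\tau^2+\sigma^2\tau^2/(\tau^2+m\sigma^2)$. Since $m$ is arbitrary and no predictor has mean squared error below $\tau^2$, we get $Ee(\epsilon X)^2\to\tau^2$. Hence
$$L(N)=\frac{\sigma^2}{\tau^2+(m+1)\sigma^2}>0. \tag{3}$$
It therefore remains to study continuous $K$.

For the second example, let $X=y_0+\mathbb Z^d$. For a summable real family $c=(c_x)$, write $P_c(\omega)=\sum_xc_xe^{i\omega\cdot x}$. Call $c$ an *error vector* if it is supported on $X\cup\{0\}$ and $c_0=1$. Say that $c$ has *order* $n$ if $\sum_xc_xq(x)=0$ for all polynomials $q$ of degree less than $n$. We use these terms for other designs as well.

Let $z$ range over $2\pi\mathbb Z^d$. Every error vector on the lattice satisfies
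$$1-P_c(\omega+z)=e^{iz\cdot y_0}\{1-P_c(\omega)\}. \tag{4}$$
So if $f\ge0$ is integrable outside each neighborhood of the origin,
$$\int|P_c|^2f\ \ge\ v(f):=\int_{[-\pi,\pi]^d}\min_{\lambda\in\mathbb C}\sum_z|1-\lambda e^{iz\cdot y_0}|^2f(\omega+z)\,d\omega. \tag{5}$$
Equality holds if, almost everywhere,
$$P_c(\omega)\sum_zf(\omega+z)=\sum_z(1-e^{-iz\cdot y_0})f(\omega+z). \tag{6}$$
When $P_cf$ is integrable, periodization shows that (6) is equivalent to $\int P_c(\omega)e^{-i\omega\cdot y}f(\omega)\,d\omega=0$ for all $y\in X$. The minimum in (5) is attained in the closed unit disk. By Fatou's lemma, $\liminf v(f_i)\ge v(f)$ whenever $f_i\to f$ almost everywhere.

Now take $f_*(\omega)=|\omega|^{-2\kappa}$, with $\kappa$ an integer and $2\kappa>d$. This is the polyharmonic model of Madych and Nelson (1990). Define $P_*$ by solving (6) with $f=f_*$. Multiplying both sums by $|\omega|^{2\kappa}$ near 0 shows that $P_*$ is real analytic and $P_*(\omega)=O(|\omega|^{2\kappa})$. The function $e^{-i\omega\cdot y_0}\{1-P_*(\omega)\}$ is periodic, so $P_*=P_{c^*}$ for an exponentially decaying error vector $c^*$.

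Fix $n\ge2\kappa$. Truncate $c^*$ to $N_R\cup\{0\}$, and restore its moments of degree less than $n$ by an exponentially small correction on a fixed finite subset of $X$. For large $R$, this gives an error vector on $N_R\cup\{0\}$ whose transform $P_R$ satisfies
$$|\partial^\beta(P_R-P_*)(\omega)|\le Ce^{-\gamma R}\min(1,|\omega|)^{n-|\beta|},\qquad|\beta|\le n, \tag{7}$$
for some $\gamma>0$. In particular,
$$\int|P_R|^2f_*\le v(f_*)+Ce^{-\gamma R}. \tag{8}$$

The third example shows that an isotropic perturbation can remove the small error in (8) completely at one spacing.

**Proposition 1.** *Let $d=2$ and $X=(2^{1/5},2^{2/5})+\mathbb Z^2$. There are a finite $N\subset X$ and an isotropic spectral density $f$ with $\frac12\le(1+|\omega|^2)^2f(\omega)\le\frac32$ for which $\liminf_{\epsilon\downarrow0}L_\epsilon(N)=0$.*

To prove this, let $y\in X$ and $y'\in X\cup\mathbb Z^2$ be distinct, with $|y'|\le|y|+1$. Then $|y|^2-|y'|^2$ is a nonzero algebraic integer in $\mathbb Q(2^{1/5})$ whose conjugates are $O((1+|y|)^2)$. Its norm is at least 1 in absolute value. So, for a suitable $C$, the radius $|y|$ is at distance at least $s_y=C^{-1}(1+|y|)^{-9}$ from the radius of every other point of $X\cup\mathbb Z^2$.

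Take $\kappa=2$ and $n=50$, and for $y\in X$ put
$$F(y)=\int P_R(\omega)e^{-i\omega\cdot y}f_*(\omega)\,d\omega.$$
This number is real, and by (6) we may replace $P_R$ in it by $P_R-P_*$. Integration by parts and (7) then give $|F(y)|\le Ce^{-\gamma R}(1+|y|)^{-46}$.

Let $\chi$ be real, smooth and supported in $(-1,1)$, with $\chi(0)=1$. Define the radial function
$$\zeta(x)=-\sum_{y\in X}F(y)\,\chi\{(|x|-|y|)/s_y\}.$$
It equals $-F$ on $X$ and 0 on $\mathbb Z^2$. The $L^1$ norms of $\zeta$ and $\Delta^2\zeta$ are at most $Ce^{-\gamma R}$. Fix $R$ so large that $\zeta(x)=\int e^{i\omega\cdot x}\vartheta(\omega)f_*(\omega)\,d\omega$ for a radial $\vartheta$ with $|\vartheta|\le\frac12$, and put $f_1=(1+\vartheta)f_*$. Differences of points of $X$ lie in $\mathbb Z^2$, so
$$\int P_R(\omega)e^{-i\omega\cdot y}f_1(\omega)\,d\omega=F(y)+\zeta(y)=0,\qquad y\in X.$$
Hence $\int|P_R|^2f_1=v(f_1)>0$.

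Choose $\epsilon_i\downarrow0$ so that the annuli $1/i\le\epsilon_i|\omega|\le i$ are disjoint. Let $(1+|\omega|^2)^2f(\omega)$ equal $1+\vartheta(\epsilon_i\omega)$ on the $i$th annulus and 1 elsewhere. The functions $\epsilon_i^{-4}f(\omega/\epsilon_i)$ converge to $f_1$ and are bounded by $\frac32f_*$. Dominated convergence and (5) give
$$\limsup_i\epsilon_i^{-2}Ee(\epsilon_iN_R)^2\le v(f_1)\le\liminf_i\epsilon_i^{-2}Ee(\epsilon_iX)^2,$$
which proves the proposition.

## 3. Main results

Call $X\subset\mathbb R^d\setminus\{0\}$ *radially dense* if it has finitely many points in each ball and there is a nonempty open set $\Gamma$ of unit vectors with the following property. For each $\theta\in\Gamma$ and $\delta>0$, and for all sufficiently large $r$, some $x\in X$ satisfies
$$\bigl||x|-r\bigr|<\delta,\qquad\bigl|x/|x|-\theta\bigr|<\delta. \tag{9}$$

Every translate of a full-rank lattice, with the origin deleted if necessary, is radially dense. To see this, move $\theta$ slightly so that its inner products with the lattice vectors are dense in $\mathbb R$, which is possible because $d\ge2$. Within a bounded distance of $r\theta$ there is then an $x\in X$ with $|\theta\cdot x-r|<\delta/2$, and $|x|=\theta\cdot x+O(1/r)$.

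The same argument applies to any locally finite set that contains the part of a lattice in an open cone. Almost every realization of a homogeneous Poisson process is also radially dense. This follows from the Borel–Cantelli lemma, since the region (9) has volume of order $r^{d-1}$.

**Theorem 1.** *Let $d\ge2$, let $X$ be radially dense and let $N\subset X$ be finite. There is an $\eta>0$, depending only on $X$ and $N$, such that*
$$L(N)\ge\eta$$
*for every continuous, nonconstant isotropic covariance function on $\mathbb R^d$. Among nonconstant covariance functions of the form (2), $L(N)=0$ holds only for a pure nugget effect.*

Removing points from a neighborhood cannot decrease the loss. The theorem therefore also covers neighborhoods that vary with $\epsilon$ but stay within a bounded multiple of $\epsilon$ of the origin, which is the setting of Stein's remark. By Proposition 1, the upper limit in (1) cannot be replaced by a lower limit.

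On a lattice we can say much more.

**Theorem 2.** *Let $d\ge2$, let $X=y_0+\mathbb Z^d$ with $y_0\notin\mathbb Z^d$, and let $K$ be a continuous, nonconstant isotropic covariance function. The following statements about $R\to\infty$ are equivalent.*

*(i) $L(R)=O(R^{-A})$ for every $A$.*

*(ii) $L(R)=O(e^{-\gamma R})$ for some $\gamma>0$.*

*(iii) $L(R)\to0$, and $T$ is regularly varying with index $-\alpha$, where $\alpha>0$ and $\alpha+d$ is an even integer.*

*They hold whenever the spectral density is asymptotic to a positive multiple of $|\omega|^{-\alpha-d}$ for such an $\alpha$. There is no $K$ for which (ii) holds with $\gamma>2\pi$.*

The exponents in (iii) are those for which the Matérn density $(1+|\omega|^2)^{-(\alpha+d)/2}$ is the reciprocal of a polynomial. The condition $L(R)\to0$ is the ordinary screening effect. The equivalence of (i) and (ii) shows that there is a gap in the possible rates: for example, $L(R)$ cannot be of exact order $e^{-\sqrt R}$.

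The difficulty in both theorems is that $\mu$ is arbitrary. It need not have a density or decay like a power, and $K$ need not be smooth away from the origin. We first show that a small loss forces upper and lower power bounds on $T$. The rescaled spectra then have subsequential limits, which are spectral versions of the tangent fields of Falconer (2002). Each limit satisfies the kriging equations at every spacing.

The main step, Lemma 3, shows that these equations force the limiting covariance function to be smooth away from the origin. Far from the origin, a radial function looks locally like a function of one linear coordinate. A singularity in it would have to be cancelled by the same kriging weights in an open set of directions, which is impossible. The rescaling argument that makes this precise follows the method of Simon (1997), and the scales are chosen as Pólya peaks (Drasin and Shea, 1972).

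### 3.1. Relation to likelihood approximation

Suppose that $Z$ is Gaussian and is observed on $\epsilon\mathbb Z^d$ in lexicographic order. Let $X$ be the set of lattice points that precede the origin. The approximation of Vecchia (1988) replaces the conditional density of $Z(0)$ given the values on $\epsilon X$ by its conditional density given the values on $\epsilon N$. The expected Kullback–Leibler divergence between the two densities is
$$-\tfrac12\log\{1-L_\epsilon(N)\}\ge\tfrac12L_\epsilon(N).$$
This $X$ is radially dense. So for a fixed conditioning pattern $N$ and any continuous, nonconstant isotropic model with $d\ge2$, the divergence per site has upper limit at least $\eta/2$ as the grid is refined.

Taking $X=\mathbb Z^d\setminus\{0\}$ gives the corresponding statement for full conditional distributions. In this sense, no such model becomes a lattice Markov random field of fixed range as $\epsilon\downarrow0$.

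## 4. Discussion

Stein (2015) argues that models without a screening effect deserve caution, and suggests models with power-law spectra, such as the Matérn, as a starting point. Theorem 2 supports this advice without assuming a power law. Asking for fast screening is enough to force regular variation of the spectral tail. It also selects the smoothness values for which Lindgren et al. (2011) construct Markov representations. Theorem 1 shows that even for these models, asymptotically optimal prediction from nearest neighbors requires their number to grow.

Several questions remain. The constant $\eta$ comes from a compactness argument and is not explicit. We do not claim that $2\pi$ is the best constant in Theorem 2. Theorem 1 does not cover designs that lie on evenly spaced concentric spheres, or a bounded number of observations whose distances from the origin are unbounded multiples of $\epsilon$. Finally, it would be useful to know whether Theorem 2 has an analogue for Poisson designs.

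## Appendix A. Proofs

Throughout the Appendix, $K$ is continuous and nonconstant and $X$ is radially dense. Write $\|c\|^2=\sum c_x^2$, and define
$$A_{c,w}(u)=\sum_{x,y}c_xw_y\Omega(u|x-y|),\qquad\langle c,w\rangle_\nu=\int A_{c,w}(u)\,\nu(du).$$
The covariance of $\sum c_xZ(\epsilon x)$ and $\sum w_yZ(\epsilon y)$ is $\int A_{c,w}(\epsilon u)\,\mu(du)$. The function $A_{c,w}(u)$ is the average of $P_c\overline{P_w}$ over the sphere of radius $u$. So if $w$ has finite support and order $n$,
$$|A_{c,w}(u)|\le C_w\min(1,u)^n\sum_x|c_x|. \tag{A.1}$$

The strict positivity in the first lemma is known (Sun, 1993).

**Lemma 1.** *For each finite $S\subset\mathbb R^d$ there are $k\ge1$ and $C$ such that $A_{c,c}(u)\ge C^{-1}\min(1,u)^k\|c\|^2$ for all $u\ge0$ and all $c$ supported on $S$.*

*Proof.* Suppose that $c\ne0$ and $A_{c,c}(u)=0$ for some $u>0$. Choose a plane on which the points $x\in S$ have distinct projections $z_x$, and identify it with $\mathbb C$. Then
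$$\sum_xc_x\exp\{iu(\bar z_x\xi+z_x/\xi)/2\}=0$$
for $|\xi|=1$, and hence for all $\xi\ne0$. Let $z_*$ have the largest modulus among the $z_x$ with $c_x\ne0$. The sum has at least two nonzero terms, so $z_*\ne0$. Along $\xi=-isz_*$ with $s\to\infty$, one term dominates all the others, which is a contradiction.

The matrix $[\Omega(u|x-y|)]_{x,y\in S}$ is thus positive definite for $u>0$. Its determinant is entire in $u$ and tends to 1 as $u\to\infty$, so it is at least $C^{-1}\min(1,u)^k$. All eigenvalues are at most $|S|$, and the lemma follows. ∎

**Lemma 2.** *Suppose that $N\subset X$ has $m\ge1$ points and $L(N)<1/(2m+2)$. There are constants $0<a<1<b$ and $C_0$, depending only on $X$ and $N$, with the following properties. For all large $u$ and all $t\ge1$, $T(u)>0$ and*
$$C_0^{-1}t^a\le T(u)/T(tu)\le C_0t^b. \tag{A.2}$$
*For all small $\epsilon$, $Ee(\epsilon N)^2\le C_0T(1/\epsilon)$, and the error vector $c^\epsilon$ of $e(\epsilon N)$ satisfies $\|c^\epsilon\|\le C_0$.*

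*Proof.* We first show that for each $n$ there are finitely supported error vectors of order $n$ with norm arbitrarily close to 1. In the cone over $\Gamma$, choose a set on which interpolation by polynomials of degree less than $n$ is uniquely solvable. By (9), this set is approximated by subsets of $X/r$ as $r\to\infty$. Polynomial extrapolation from these subsets to 0 gives error vectors of order $n$ with bounded norm. Now average many of them whose supports meet only at 0.

Put $M_j(\epsilon)=\int\min(1,\epsilon u)^j\mu(du)>0$, and take $k$ from Lemma 1 with $S=N\cup\{0\}$. Then $Ee(\epsilon N)^2\ge C^{-1}\|c^\epsilon\|^2M_k(\epsilon)$. An error vector of order $k+1$ gives $Ee(\epsilon X)^2\le CM_{k+1}(\epsilon)$. For small $\epsilon$ we have $L_\epsilon(N)\le\frac12$, so there is a $C_1\ge1$ such that, for $0<\delta<1$,
$$\|c^\epsilon\|^2M_k(\epsilon)\le C_1M_{k+1}(\epsilon)\le C_1\{\delta M_k(\epsilon)+T(\delta/\epsilon)\}.$$
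The first inequality bounds $\|c^\epsilon\|$. Taking $\delta=1/(2C_1)$ and using $\|c^\epsilon\|\ge1$ gives
$$(\delta/2)^kT\{\delta/(2\epsilon)\}\le M_k(\epsilon)\le2C_1T(\delta/\epsilon).$$
Thus $T>0$, and $T(u)\le CT(2u)$ for large $u$. This proves the upper bound in (A.2). It also gives $Ee(\epsilon N)^2\le CM_k(\epsilon)\le CT(1/\epsilon)$.

Fix an integer $n>b$, and define $\mu_\epsilon(B)=\mu(B/\epsilon)/T(1/\epsilon)$. Summing over dyadic intervals gives
$$\limsup_{\epsilon\downarrow0}\int_{[0,\delta]}u^n\mu_\epsilon(du)\le C\delta^{n-b},\qquad0<\delta\le1. \tag{A.3}$$
Here the bounded range of frequencies not covered by (A.2) contributes $O(\epsilon^{n-b})$.

For the lower bound in (A.2), choose $\xi>0$ so small that
$$\frac{1+2\xi}{(1-\xi)(1+1/m)}<1-\frac1{2m+2}.$$
Choose a finitely supported error vector $c'$ of order $n$ with $\|c'\|^2\le1+\xi$. Let $M$ be large, and suppose that
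$$T\{1/(M\epsilon)\}\le(1+1/M)\,T(M/\epsilon)$$
along a sequence $\epsilon\downarrow0$. Then $\mu_\epsilon([1/M,M))\le1/M$ and $1-1/M\le\mu_\epsilon([M,\infty))\le1$. On a fixed finite support, $A_{c,c}(u)/\|c\|^2\to1$ uniformly in $c$ as $u\to\infty$. By (A.1) and (A.3), we can therefore fix $M$, depending only on $X$ and $N$, so that along the sequence
$$\langle c',c'\rangle_{\mu_\epsilon}\le1+2\xi+o(1),\qquad\langle c^\epsilon,c^\epsilon\rangle_{\mu_\epsilon}\ge(1-\xi)\|c^\epsilon\|^2.$$

By continuity of $K$, $Ee(\epsilon N)^2=K(0)(\sum_xc_x^\epsilon)^2+o(1)$, and the left side tends to 0. So $\sum_{x\in N}c^\epsilon_x\to-1$, which gives $\|c^\epsilon\|^2\ge1+1/m-o(1)$. These bounds imply $L(N)>1/(2m+2)$, a contradiction. Hence $T(u)>(1+1/M)T(M^2u)$ for all large $u$, and iteration completes the proof. ∎

*Limits of rescaled spectra.* Keep $a$, $b$, $C_0$ and the integer $n>b$ fixed. Let $\mathcal M$ be the set of measures $\nu$ on $(0,\infty)$ whose tails $T_\nu$ are positive, finite and satisfy (A.2) for every $u>0$. Write $\nu_i\to\nu$ if $\int g\,d\nu_i\to\int g\,d\nu$ for every continuous $g$ with $|g(u)|\le C\min(1,u)^n$.

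By Helly's theorem, (A.2) and (A.3), every sequence $\mu_{\epsilon_i}$ with $\epsilon_i\downarrow0$ has a subsequence that converges to some $\nu\in\mathcal M$ with $1\le T_\nu(1)\le C_0$. Call such a limit a *tangent* of $\mu$. In the same way, every sequence in $\mathcal M$ with $T_\nu(1)=1$ has a subsequence that converges in $\mathcal M$.

For $\nu\in\mathcal M$ and $t>0$, let $\nu_t\in\mathcal M$ be the measure with tail $T_\nu(u/t)/T_\nu(1/t)$. Replacing $\epsilon_i$ by $t\epsilon_i$ shows that if $\nu$ is a tangent, then $\nu_t$ is a tangent multiplied by a number in $[1/C_0,1]$.

Let $W$ be the set of finitely supported families of order $n$ on $X$. Say that an error vector $c$ *screens* $\nu$ if $\langle c,w\rangle_\nu=0$ for all $w\in W$. The error $e(\epsilon X)$ is orthogonal to all the observations, so the Cauchy–Schwarz inequality and Lemma 2 give
$$\limsup_{\epsilon\downarrow0}|\langle c^\epsilon,w\rangle_{\mu_\epsilon}|\le C_wL(N)^{1/2},\qquad w\in W. \tag{A.4}$$
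The constant $C_w$ does not depend on $K$. The same constant serves for every finite neighborhood that contains $N$.

Let $\Omega_n$ be the Taylor polynomial of $\Omega$ at 0 of degree $n-1$. Given $\nu\in\mathcal M$, define the generalized covariance functions
$$\phi_t(r)=\int\bigl[\Omega(ur)-1\{u<1\}\Omega_n(ur)\bigr]\nu_t(du),\qquad\Phi_t(y)=\phi_t(|y|).$$
By (A.2), uniformly in $t$,
$$|\phi_t(r)|\le C(1+r)^n\quad(r\ge0),\qquad|\phi_t(r)-\phi_t(r')|\le C|r-r'|^a\quad(r,r'\in[0,2]). \tag{A.5}$$
Moreover,
$$\phi_t(sr)=T_{\nu_t}(1/s)\,\phi_{ts}(r)+\text{an even polynomial in }r\text{ of degree less than }n. \tag{A.6}$$
Away from the origin, the Fourier transform of $\Phi_t$ is $(2\pi)^d$ times the isotropic measure on $\mathbb R^d$ with radial part $\nu_t$.

Suppose that $c$ has finite absolute moments of all orders and screens $\nu_{th}$. Then every $w\in W$ annihilates the function
$$y\longmapsto\sum_xc_x\phi_t(h|y-x|). \tag{A.7}$$
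This function therefore agrees on $X$ with a polynomial of degree less than $n$.

We will twice use the following elementary fact.

(F) *Let $V$ be a finite-dimensional space of continuous functions on a compact metric space, and let $S_i$ be subsets that become dense in that space. If $H_i\to H$ uniformly, $H$ is continuous, and $H_i$ is uniformly within $o(1)$ of an element of $V$ on $S_i$, then $H\in V$.*

Indeed, for large $i$ the supremum over $S_i$ of the modulus of any element of $V$ is at least half its supremum norm. The approximants are thus bounded and have a convergent subsequence.

**Lemma 3.** *Let $\nu\in\mathcal M$. Suppose that each $\nu_t$ is screened by an error vector $c^t$, and that $\sup_t\sum_x|c^t_x|(1+|x|)^A<\infty$ for every $A$. Then each $\phi_t$ is infinitely differentiable on $(0,\infty)$, and each derivative is bounded on $[\frac12,2]$ uniformly in $t$.*

*Proof.* Fix $k\ge n$. Let $D(g,I)$ be the uniform distance on the interval $I$ from $g$ to the polynomials of degree at most $k$. For $0<\rho\le\frac12$, put
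$$\Lambda(\rho)=\sup_tD(\phi_t,[1-\rho,1+\rho]).$$
By (A.5), $\Lambda(\rho)\le C\rho^a$. By (A.6),
$$D(\phi_t,[r-\rho/2,r+\rho/2])\le C\Lambda(\rho),\qquad\tfrac12\le r\le2. \tag{A.8}$$
It suffices to prove that $\Lambda(\rho)=O(\rho^k)$. In that case, by (A.8) and Markov's inequality, the $j$th derivatives of the best approximants on concentric intervals of lengths $\rho$ and $\rho/2$ differ by $O(\rho^{k-j})$. Summing over dyadic $\rho$, as in Campanato's characterization of Hölder spaces, gives uniform bounds in $C^{k-1}$. Since $k$ is arbitrary, the lemma then follows from (A.6).

Suppose, then, that $\Lambda(\rho)/\rho^k$ is unbounded.

*Step 1: a limit that is not a polynomial.* Choose $\rho_i$ at which $\Lambda(\rho)/(\rho^k+\rho^a/i)$ is at least half its supremum, and put $\Lambda_i=\Lambda(\rho_i)$. The suprema are finite and tend to infinity. Hence $\rho_i\to0$ and, for large $i$,
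$$\Lambda_i\ge\rho_i^k,\qquad\Lambda(s\rho_i)\le2\max(s^a,s^k)\Lambda_i\quad(0<s\rho_i\le\tfrac12). \tag{A.9}$$
Choose $t_i$ with $D(\phi_{t_i},[1-\rho_i,1+\rho_i])\ge\Lambda_i/2$. Let $q_i$ be the best approximant of degree at most $k$ to $s\mapsto\phi_{t_i}(1+\rho_is)$ on $[-1,1]$. Its coefficients are bounded in $i$. Define
$$\psi_i(s)=\{\phi_{t_i}(1+\rho_is)-q_i(s)\}/\Lambda_i,\qquad s\ge-1/\rho_i.$$

We claim that
$$|\psi_i(s)|\le C(1+|s|)^{2k},\qquad s\ge-1/\rho_i. \tag{A.10}$$
By (A.9), the best approximants to $\psi_i$ on $[-2^j,2^j]$ and $[-2^{j+1},2^{j+1}]$ differ by at most $C2^{jk}$ on the smaller interval, provided $2^{j+1}\rho_i\le\frac12$. They therefore differ by at most $C2^{Jk}$ on $[-2^J,2^J]$ for $J>j$. Summing over $j$ gives $|\psi_i(s)|\le C(1+|s|)^{k+1}$ for $|s|\le1/(4\rho_i)$. For larger $|s|$, (A.10) follows from (A.5) and $\Lambda_i^{-1}\le(4|s|)^k$.

Fix a compact interval and a small $\delta>0$. By (A.8) and (A.9), for large $i$ the function $\psi_i$ is within $C\delta^a$ of a polynomial of degree at most $k$ on each subinterval of length $\delta$. Together with (A.10), this makes the sequence totally bounded in the uniform norm on the interval. Along a subsequence, $\psi_i$ thus converges locally uniformly to a continuous function $\psi$ of polynomial growth, with
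$$D(\psi,[-1,1])\ge\tfrac12,\qquad D(\psi,[-s,s])\le2s^k\quad(s\ge1).$$
The first inequality excludes polynomials of degree at most $k$, and the second excludes those of higher degree. So $\psi$ is not a polynomial.

*Step 2: the kriging equations in the limit.* Fix $h>0$ and a closed spherical cap $\Gamma'\subset\Gamma$ with nonempty interior. Put $R_i=1/(h\rho_i)$ and $c^{(i)}=c^{t_ih\rho_i}$. Since $X$ is locally finite, we may pass to a subsequence along which $c^{(i)}$ converges to an error vector $c$ in every polynomially weighted $\ell^1$ norm.

For $\theta\in\Gamma'$ and $s$ in a fixed compact interval $I$, write
$$y=(R_i+s)\theta,\qquad\sigma_i(x)=|y-x|-R_i.$$
Then $|\sigma_i(x)|\le|s|+|x|$ and $\sigma_i(x)\to s-\theta\cdot x$. By (A.10),
$$H_i(s,\theta):=\sum_xc_x^{(i)}\psi_i\{h\sigma_i(x)\}\ \longrightarrow\ H(s,\theta):=\sum_xc_x\psi\{h(s-\theta\cdot x)\}$$
uniformly on $I\times\Gamma'$. Since $h\rho_i|y-x|=1+\rho_ih\sigma_i(x)$, (A.7) shows that when $y\in X$,
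$$H_i(s,\theta)=p_i(y)-\Lambda_i^{-1}\sum_xc_x^{(i)}q_i\{h\sigma_i(x)\}, \tag{A.11}$$
where $p_i$ is a polynomial of degree less than $n$.

We show that the right side of (A.11) is within $o(1)$ of a polynomial in $(s,\theta)$ whose degree is bounded in terms of $k$. Note that $\Lambda_i^{-1}\le CR_i^k$. The terms with $|x|>R_i/4$ thus contribute $o(1)$, by the moment assumption.

For the other terms, put $v=s\theta-x$, so that $\sigma_i(x)=R_i(|\theta+v/R_i|-1)$. Taylor expansion to order $k+1$ in $v/R_i$ gives a polynomial $\tilde\sigma_i(x)$ in $(s,\theta)$, of bounded degree, with
$$|\tilde\sigma_i(x)|\le C|v|,\qquad|\sigma_i(x)-\tilde\sigma_i(x)|\le C|v|^{k+2}R_i^{-k-1}.$$
Replacing $\sigma_i$ by $\tilde\sigma_i$ in these terms changes (A.11) by at most
$$CR_i^{-1}\sum_x|c_x^{(i)}|(1+|x|)^{2k+1}=o(1).$$

By (9), the pairs $(s,\theta)$ with $y\in X$ become dense in $I\times\Gamma'$. Fact (F) shows that $H$ is a polynomial there. Since $I$ is arbitrary, $H(\cdot,\theta)$ is a polynomial on $\mathbb R$ for each $\theta\in\Gamma'$.

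*Step 3: the limit is a polynomial.* Take Fourier transforms in $s$. For each $\theta\in\Gamma'$, the product of the smooth function $P_c(-u\theta)$ and the Fourier transform of $\psi(h\,\cdot)$ is supported at $u=0$.

Because $d\ge2$, the variable $\theta\cdot x$ has a density when $x\ne0$ and $\theta$ is uniform on $\Gamma'$. By the Riemann–Lebesgue lemma, the average of $|P_c(u\theta)|^2$ over $\Gamma'$ tends to $\|c\|^2\ge1$ as $|u|\to\infty$. The convergence is uniform over the closure of $\{c^t\}$, which is compact in $\ell^1$. So there is a $u_1$, independent of $h$, such that for each $|u|>u_1$ some $\theta\in\Gamma'$ has $P_c(-u\theta)\ne0$.

It follows that the Fourier transform of $\psi$ is supported in $[-u_1/h,u_1/h]$. Letting $h\to\infty$ shows that $\psi$ is a polynomial, contrary to Step 1. ∎

**Proof of Theorem 1.** The last assertion follows from the first and (3). To prove the first, we may assume that $N$ is nonempty. Suppose that there is a sequence of models along which $L(N)\to0$. Lemma 2 applies to all but finitely many of them, with common constants.

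Take a tangent $\nu^i$ of the $i$th model. By (A.4), for each $t$ there is an error vector $c^{i,t}$ on $S=N\cup\{0\}$, with norm at most $C_0$, such that $\langle c^{i,t},w\rangle_{\nu^i_t}\to0$ as $i\to\infty$ for every $w\in W$. Let $\nu\in\mathcal M$ be a subsequential limit of the $\nu^i_1$. Passing to a further subsequence for each $t$, we find that every $\nu_t$ is screened by an error vector $c^t$ on $S$ with $\|c^t\|\le C_0$. By Lemma 3, $\Phi=\Phi_1$ is smooth away from 0.

We next derive a differential equation for $\Phi$. Let $m=|N|$, and define
$$p_h(\xi)=\sum_{|\beta|\le m}\frac{(-h)^{|\beta|}}{\beta!}\Bigl(\sum_xc_x^hx^\beta\Bigr)\xi^\beta.$$
Some polynomial of degree at most $m$ equals 1 at 0 and vanishes on $N$. Since $c_0^h=1$, the largest coefficient of $p_h$ has modulus at least $C^{-1}h^m$ for $h\le1$. Divide $p_h$ by this modulus, and let $p\ne0$ be a subsequential limit as $h\downarrow0$.

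Locally uniformly in $y\ne0$,
$$\sum_xc_x^h\Phi(y-hx)=p_h(\partial)\Phi(y)+O(h^{m+1}).$$
By (A.7), the left side agrees on $hX$ with a polynomial of degree less than $n$. The sets $hX$ become dense in the cone over $\Gamma$. By (F), $p(\partial)\Phi$ is a polynomial of degree less than $n$ on each closed ball in this cone. Replacing $p(\xi)$ by $\xi_1^np(\xi)$ gives $p(\partial)\Phi=0$ on the cone. Since $\Phi$ is radial, the restriction of $p(\partial)\Phi$ to any sphere about 0 is a polynomial. It vanishes on an open part of that sphere, and hence on all of it.

The distribution $p(\partial)\Phi$ is therefore supported at 0, so its Fourier transform is a polynomial. Multiply this transform by $\overline{p(i\omega)}$ and integrate over spheres. This gives
$$B(u^2)\,\nu(du)=A(u^2)u^{d-1}\,du\quad\text{on }(0,\infty),$$
for polynomials $A$ and $B\not\equiv0$. For large $u$, then, $\nu$ has a density asymptotic to a positive multiple of $u^{d-1-2\kappa}$ for some integer $\kappa$. We have $2\kappa>d$ because $T_\nu$ is finite.

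As $t\downarrow0$, $\nu_t$ converges to the measure with tail $u^{-\alpha}$, where $\alpha=2\kappa-d$. A subsequential limit $c$ of $c^t$ screens this measure. Up to a nonzero factor and an added polynomial, its generalized covariance function is $\Psi(y)=|y|^\alpha$ for odd $d$ and $\Psi(y)=|y|^\alpha\log|y|$ for even $d$. Hence, for some polynomial $q$, the function
$$G(y)=\sum_{x\in S}c_x\Psi(y-x)-q(y)$$
vanishes on $X$.

For large $r$ there is a convergent expansion
$$G(r\theta)=\sum_{j\ge0}r^{J-j}\{g_j(\theta)\log r+\tilde g_j(\theta)\},$$
where the $g_j$ and $\tilde g_j$ are polynomials. Let $y\to\infty$ through $X$ with $y/|y|\to\theta\in\Gamma$. This shows that the coefficient of a leading term vanishes on $\Gamma$, and hence on the whole sphere. All the coefficients therefore vanish, and $G=0$ outside a ball.

The function $G$ is real analytic on the connected set $\mathbb R^d\setminus S$, so it vanishes identically. But $G$ is not smooth at 0, since $c_0=1$ and $\Psi$ is not smooth there. This contradiction proves the theorem. ∎

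**Proof of Theorem 2.** Clearly (ii) implies (i). Steps 1–4 show that (i) implies (iii). Assume (i). Since $|N_R|=O(R^d)$, Lemma 2 applies to $N_{R_0}$ for some integer $R_0$.

*Step 1: every tangent is screened by a rapidly decaying error vector.* For integers $R\ge R_0$, let $c^{\epsilon,R}$ be the error vector of $e(\epsilon N_R)$, and put $\lambda=c^{\epsilon,R+1}-c^{\epsilon,R}$. Then
$$\langle\lambda,\lambda\rangle_{\mu_\epsilon}=\frac{Ee(\epsilon N_R)^2-Ee(\epsilon N_{R+1})^2}{T(1/\epsilon)}\le C_0L_\epsilon(N_R).$$
The support of $\lambda$ has $O(R^d)$ points at mutual distances of at least 1. The decay of $\Omega$ thus gives $A_{\lambda,\lambda}(u)\ge\|\lambda\|^2/2$ for $u\ge CR^{2d}$. By (A.2),
$$\limsup_{\epsilon\downarrow0}\|c^{\epsilon,R+1}-c^{\epsilon,R}\|\le CR^{db}L(R)^{1/2}.$$

Given a tangent, take a diagonal subsequence of its defining sequence along which $c^{\epsilon,R}$ converges for every $R$. By (i), these limits converge in $\ell^1$ as $R\to\infty$ to an error vector $c$ with
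$$\|c\|\le C,\qquad|c_x|\le C\sum_{R\ge|x|-1}R^{db}L(R)^{1/2}\quad(|x|>R_0). \tag{A.12}$$
The constants are the same for all tangents. By (A.1) and (A.4), $c$ screens the tangent. So Lemma 3 applies to every tangent $\nu$.

*Step 2: every tangent has a smooth spectral density.* Lemma 3 and (A.6) give
$$|\partial^\beta\Phi_t(y)|\le C_\beta|y|^{b-|\beta|},\qquad|y|\ge1,\quad|\beta|\ge n.$$
Let $\chi$ be smooth, equal to 1 for $|y|\le1$ and to 0 for $|y|\ge2$. All derivatives of the Fourier transform of $\chi\Phi_t$ are bounded uniformly in $t$. For any $A$ and all large $j$, the functions $(1+|y|)^A\Delta^j\{(1-\chi)\Phi_t\}$ are bounded in $L^1$, again uniformly in $t$.

Hence the isotropic measure with radial part $\nu_t$ has a smooth density $f_t$ on $\mathbb R^d\setminus\{0\}$, whose derivatives on the unit sphere are bounded uniformly in $t$. Rescaling gives
$$|\partial^\beta f_t(\omega)|\le C_\beta|\omega|^{-d-|\beta|}T_{\nu_t}(|\omega|). \tag{A.13}$$

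*Step 3: this density is the reciprocal of a polynomial.* Let $P_t$ be the transform of the error vector that screens $\nu_t$. By (A.12), its derivatives are bounded uniformly in $t$. For each $y\in X$, the function $e^{i\omega\cdot y}\{\sum_l(1-\cos\omega_l)\}^n$ is the transform of an element of $W$. Testing against these elements and periodizing shows that $P_t$ and $f_t$ satisfy (6) off $2\pi\mathbb Z^d$. For $0<|\omega|\le1$, this reads
$$P_t(\omega)f_t(\omega)=g_t(\omega):=\sum_{z\ne0}\{1-e^{-iz\cdot y_0}-P_t(\omega)\}f_t(\omega+z). \tag{A.14}$$
By (A.2) and (A.13), $g_t$ and each of its derivatives are bounded on $|\omega|\le1$, uniformly in $t$. The density $f_t$ is unbounded near 0, because $T_{\nu_t}(u)\to\infty$ as $u\downarrow0$. So $P_t(0)=0$, and
$$\operatorname{Re}g_t(0)=\sum_{z\ne0}\{1-\cos(z\cdot y_0)\}f_t(z).$$

We claim that this sum is bounded below by a positive constant, uniformly in $t$. By the lower bound in (A.2), there is an $M$ such that $\nu_t([r,Mr])\ge T_{\nu_t}(r)/2$ for all $r$. Hence $f_t\ge C^{-1}r^{-d}T_{\nu_t}(r)$ at some point of the annulus $r\le|\omega|\le Mr$. By (A.13), half of this bound holds on a ball of radius $r/C'$ about that point, with $C'$ independent of $r$ and $t$.

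Choose $l$ so that the $l$th coordinate of $y_0$ is not an integer, and let $e_l$ be the corresponding unit vector. If $r$ is a large enough constant, the ball contains two points $z$ and $z+2\pi e_l$ of $2\pi\mathbb Z^d$. At one of them, the factor $1-\cos(z\cdot y_0)$ exceeds a positive constant that depends only on $y_0$. This proves the claim.

There is thus a $\delta>0$ such that, for all $t$ and $0<|\omega|<\delta$, we have $f_t(\omega)>0$ and each derivative of $1/f_t=P_t/g_t$ is bounded uniformly in $t$. Now
$$f_1(\omega)=t^dT_{\nu_1}(1/t)f_t(t\omega).$$
For fixed $\omega\ne0$ and small $t$, it follows that $f_1(\omega)>0$ and
$$|\partial^\beta(1/f_1)(\omega)|\le C_\beta t^{|\beta|-d-b}.$$
Letting $t\downarrow0$ shows that all derivatives of $1/f_1$ of order greater than $d+b$ vanish. So every tangent has spectral density $1/Q(|\omega|^2)$, where $Q$ is a polynomial of degree at most $(d+b)/2$.

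*Step 4: regular variation.* We use a Lyapunov function argument of the kind familiar for limit sets in dynamics (Benaïm, 1999). For a tangent $\nu$ with $Q(s)=\sum_jq_js^j$, put
$$J(\nu)=\frac{\sum_jj|q_j|}{\sum_j|q_j|}.$$
Replacing $Q(s)$ by $Q(4s)$ strictly increases $J$ unless $Q$ is a monomial, in which case $J$ is its degree.

The tangents form a closed set in the vague topology on $(0,\infty)$, which is metrizable. The function $J$ is continuous on this set. To see this, take a convergent sequence of tangents and normalize their polynomials to have $\sum|q_j|=1$. Any subsequential limit of these polynomials is proportional to the polynomial of the limiting tangent, as one sees on an interval where that subsequential limit has no zeros. By Tietze's theorem, extend $J$ to a bounded continuous function of the measure, and put $J_i=J(\mu_{2^{-i}})$.

If $\mu_{2^{-i}}$ converges along a subsequence to a tangent with polynomial $Q(s)$, then $\mu_{2^{-i-1}}$ converges along it to one with polynomial proportional to $Q(4s)$. Suppose that $J_i$ does not converge. Then there is a noninteger $v$ with $J_i\ge v>J_{i+1}$ for infinitely many $i$. A limit along these $i$ gives a polynomial for which $J$ does not increase and equals $v$. This polynomial would be a monomial of noninteger degree, which is impossible.

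So $J_i$ converges. Every limit of $\mu_{2^{-i}}$ then corresponds to a monomial of the same degree $\kappa=\lim J_i$, and $2\kappa>d$ because its tail is finite. With $\alpha=2\kappa-d$, we get $T(2^iu)/T(2^i)\to u^{-\alpha}$. By monotonicity, the convergence is locally uniform in $u>0$. Hence $T$ is regularly varying with index $-\alpha$, which proves (iii).

*Step 5: (iii) implies (ii).* Put $\kappa=(\alpha+d)/2$. By regular variation, $\mu_\epsilon$ converges vaguely to the radial part of $f=C_*|\omega|^{-2\kappa}$ for some $C_*>0$. Regular variation also gives (A.2) with $a=\frac12$ and $b=\alpha+1$. Since $|P_R(\omega)|^2=O(|\omega|^{4\kappa})$, (A.3) and (8) yield, for large $R$,
$$\limsup_{\epsilon\downarrow0}\frac{Ee(\epsilon N_R)^2}{T(1/\epsilon)}\le\int|P_R|^2f\le v(f)+Ce^{-\gamma R}. \tag{A.15}$$

For each large $R'$, the optimal error vectors on $N_{R'}$ are bounded as $\epsilon\downarrow0$, by Lemma 1 and (A.15). Passing to convergent subsequences and using (5) gives
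$$\liminf_{\epsilon\downarrow0}\frac{Ee(\epsilon N_{R'})^2}{T(1/\epsilon)}\ge v(f).$$
Since $L(R')\to0$, it follows that
$$\liminf_{\epsilon\downarrow0}\frac{Ee(\epsilon X)^2}{T(1/\epsilon)}\ge v(f)>0. \tag{A.16}$$
Together, (A.15) and (A.16) give (ii).

If the spectral density is asymptotic to a positive multiple of $|\omega|^{-2\kappa}$, then the rescaled densities converge pointwise to $f$. In that case (A.16) follows directly from (5) and the lower semicontinuity of $v$, so (ii) holds again.

*Step 6: the bound on $\gamma$.* Suppose that (ii) holds with $\gamma>2\pi$. By (A.12), the transform $P$ of the error vector that screens the tangent is holomorphic on $|\operatorname{Im}\omega|<\gamma/2$. By Step 4 and (A.14), for real $\omega$ near 0, $P(\omega)$ is $|\omega|^{2\kappa}$ times a smooth function. Every homogeneous term in the Taylor series of $P$ is therefore divisible by $\sum_j\omega_j^2$.

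Take $l$ as in Step 3 and any $l'\ne l$, and put
$$\omega_\pm=\pi(\pm e_l+ie_{l'}).$$
The squares of the coordinates of each of these vectors sum to 0. So $P(s\omega_\pm)=0$ for small $s$. Since $\pi<\gamma/2$, analytic continuation along $0\le s\le1$ gives $P(\omega_\pm)=0$.

But $\omega_+=\omega_-+2\pi e_l$, so (4) gives $e^{2\pi i\,e_l\cdot y_0}=1$. This contradicts the choice of $l$. ∎
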